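\documentclass[a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ep}{{\mathbb E}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\nadd}[1]{\boxplus_{#1}}
\newcommand{\ub}{\bar u}
\newcommand{\tr}{\operatorname{tr}}

\title{A second-order de Bruijn identity and concavity of the entropy photon number under thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Johnson and Guha computed the first derivative of the entropy of the beamsplitter sum $X\nadd{\eta}Y$, where $X$ takes non-negative integer values and $Y$ is geometric. For random vectors $X$ with finite second moment, we express minus the second derivative as a sum of squares. We deduce a sharp discrete analogue of Costa's concavity of entropy power: under thinning ($Y=0$), the entropy photon number is concave in $\eta$ for every $X$ with finite mean. For non-zero geometric $Y$, we show that this concavity can fail, but that it holds up to the maximum of the entropy, and everywhere if $X$ has a non-increasing mass function. The thinning result extends to pure loss acting on one bosonic mode of finite energy, which may be entangled with a reference system of finite entropy.
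\end{abstract}

\section{Introduction and notation}

Costa \cite{costa} proved that the entropy power of a continuous random vector is a concave function of the variance of added Gaussian noise. When one summand is Gaussian, this strengthens Shannon's Entropy Power Inequality, which compares the same function with just one family of straight lines. Stam's proof \cite{stam} of the latter inequality uses the de Bruijn identity for the first derivative of entropy. Villani's proof \cite{villani} of Costa's theorem uses an identity for the second derivative, which goes back to McKean \cite{mckean}, followed by the Cauchy--Schwarz inequality.

On the non-negative integers $\ZZ_+$, Yu and Johnson \cite{yu} obtained concavity results based on R\'enyi's thinning and the Poisson family, assuming ultra-log-concavity. A different theory is built on the geometric family and the beamsplitter addition $\nadd{\eta}$ of Guha, Shapiro and Garc\'{\i}a-Patr\'on \cite{guha}. In that setting, Johnson and Guha \cite[Theorems IV.1 and IV.3]{jg} proved a heat equation and a de Bruijn identity, the latter being a classical case of an identity of K\"onig and Smith \cite{koenig}. In this paper we take their identity to second order, and use it to obtain a counterpart of Costa's theorem in which the geometric distributions are extremal.

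We only need $\nadd{\eta}$ with one geometric argument. It then acts by a Markov kernel, which is thinning followed by amplification (see \cite{garcia} for this factorization).

\begin{definition} \label{def:kernel}
Given $\lambda\geq0$ and $0\leq\eta\leq1$, put $\mu=(1-\eta)\lambda$, $\theta=\eta/(1+\mu)$, $s=\mu/(1+\mu)$ and
\begin{equation} \label{eq:kernel}
K_\eta(n|x)=\sum_{k=0}^{\min(x,n)}\binom{x}{k}\theta^k(1-\theta)^{x-k}\binom{n}{k}(1-s)^{k+1}s^{n-k}.
\end{equation}
Let $X$ take values in $\ZZ_+^m$, with mass function $p_X$ and possibly dependent coordinates, and let $Y$ have $m$ independent geometric coordinates of mean $\lambda$. Then $Z_\eta=X\nadd{\eta}Y$ has mass function
$p_\eta[n]=\sum_x p_X[x]\prod_{i=1}^m K_\eta(n_i|x_i)$.
\end{definition}

Thus $Z_0$ has the law of $Y$ and $Z_1$ has the law of $X$. The case $\lambda=0$ is thinning. Logarithms are natural, and $g(x)=(x+1)\log(x+1)-x\log x$ is the entropy of a geometric with mean $x$. We always assume that $X$ has finite mean, and write
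$$ h(\eta):=\frac{H(Z_\eta)}{m},\qquad N(\eta):=g^{-1}(h(\eta)) $$
for the entropy per coordinate and the \emph{entropy photon number}.

For geometric $Y$, the Entropy Photon Number Inequality (EPnI) conjectured in \cite{ges} reads
\begin{equation} \label{eq:epni}
N(\eta)\geq\eta N(1)+(1-\eta)N(0).
\end{equation}
De Palma, Trevisan and Giovannetti proved \eqref{eq:epni} for one mode \cite{dtg1,dtg2}, and for multimode inputs that are diagonal in a product basis \cite{dtg3}. A recent preprint \cite{openai} proves the full EPnI for independent finite-energy inputs; see also \cite{bm2}. For the curve $N$, these results concern chords starting at $\eta=0$. We ask about all chords. This is a strictly stronger property: Example \ref{ex:counter} gives an $X$ for which it fails, although \eqref{eq:epni} always holds.

The closest second-order results that we know of are as follows. Lupu-Gladstein, Hertz, Heshami and Goldberg \cite[Theorem 2]{lupu} proved that the entropy itself is concave in $\eta$ under pure loss. For $\lambda>0$, concavity of the entropy amounts to exponential decay of entropy production, in the setting studied by Carlen and Maas \cite{carlen}. Concavity of the exponential entropy power along the quantum heat semigroup is shown in \cite{huber,datta}. None of these statements is an equality along non-constant curves of geometric distributions, whereas $N$ is affine along all of them.

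The paper is organized as follows. Section \ref{sec:identity} states the second-order de Bruijn identity (Theorem \ref{thm:identity}). Section \ref{sec:concave} states our main result, Theorem \ref{thm:main}, and the differential inequality behind it. In particular, $N$ is concave for every $X$ of finite mean if and only if $\lambda=0$. Section \ref{sec:quantum} extends the case $\lambda=0$ to one quantum mode with a reference system, and Section \ref{sec:conc} lists open questions. The classical proofs occupy Sections \ref{sec:proofidentity}--\ref{sec:proofmain}, and the quantum proof is in the Appendix. We do not use the EPnI or any of its known special cases.

\section{Second-order de Bruijn identity} \label{sec:identity}

Write $p=p_\eta$, let $e_i$ be the $i$th unit vector, and put $|n|=\sum_i n_i$. Here and below, any term with an index outside $\ZZ_+^m$ is zero. Applying the heat equation \cite[Theorem IV.1]{jg} in each coordinate gives
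\begin{equation} \label{eq:heat}
\eta\frac{\partial}{\partial\eta}p[n]=\sum_{i=1}^m\bigl(J_i[n-e_i]-J_i[n]\bigr),\qquad
J_i[n]:=(n_i+1)\bigl((1+\lambda)p[n+e_i]-\lambda p[n]\bigr).
\end{equation}
In place of a single score function, we use one for each weighted mean of neighbouring probabilities.

\begin{definition} \label{def:score}
For $0<\eta<1$, $0<u<1$ and $\ub=1-u$, define
$$ M_i[n]:=up[n]+\ub p[n+e_i],\qquad \xi_i[n]:=\frac{p[n]-p[n+e_i]}{M_i[n]}, $$
with $\xi_i[n]:=1/u$ if $M_i[n]=0$ (which can only happen when $\lambda=0$). Put
\begin{align}
A_i[n]&:=1-(\lambda+u)\bigl((n_i+1)\xi_i[n]-n_i\xi_i[n-e_i]\bigr), \label{eq:Adef}\\
\RR&:=\sum_{i,k=1}^m\sum_n\omega_{ik}[n]\bigl(\xi_i[n+e_k]-\xi_i[n]\bigr)^2, \nonumber
\end{align}
where the non-negative weights are
\begin{align*}
\omega_{ii}[n]&:=(n_i+1)(n_i+2)\bigl(\lambda u\,p[n]+(1+\lambda)\ub\,p[n+2e_i]\bigr),\\
\omega_{ik}[n]&:=(n_i+1)(n_k+1)\bigl(\lambda M_i[n]+(1+\lambda)M_i[n+e_k]\bigr),\qquad k\neq i.
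\end{align*}
\end{definition}

The dependence on $u$ and $\eta$ is suppressed in this notation. These scores are linked to entropy by
\begin{equation} \label{eq:logmean}
\log\frac{x}{y}=\int_0^1\frac{x-y}{ux+\ub y}\,du .
\end{equation}
Beigi and Mehrabi \cite{bm1} used a decomposition of Fisher information into linear scores of this kind to prove monotonicity of entropy under quantum convolution.

\begin{theorem} \label{thm:identity}
Let $\lambda\geq0$ and $\ep|X|^2<\infty$. Then $H(Z_\eta)$ is differentiable on $(0,1)$, its derivative is locally absolutely continuous, and
\begin{align}
\eta\frac{\partial}{\partial\eta}H(Z_\eta)&=\int_0^1\sum_{i=1}^m\ep A_i[Z_\eta]\,du, \label{eq:first}\\
-\eta^2\frac{\partial^2}{\partial\eta^2}H(Z_\eta)&=\int_0^1\Bigl(\sum_{i=1}^m\ep\bigl(A_i[Z_\eta]^2\bigr)+(\lambda+u)\RR\Bigr)du. \label{eq:second}
\end{align}
Here \eqref{eq:first} holds for every $\eta\in(0,1)$, and \eqref{eq:second} for almost every $\eta\in(0,1)$.
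\end{theorem}
\begin{IEEEproof} See Section \ref{sec:proofidentity}. \end{IEEEproof}

For $m=1$, let $G_\eta$ be geometric with the same mean as $Z_\eta$. Since $D(Z_\eta\|G_\eta)=g(\eta\,\ep X+(1-\eta)\lambda)-H(Z_\eta)$, Equation \eqref{eq:first} is a rewriting of the de Bruijn identity \cite[Theorem IV.3]{jg}. The new statement is \eqref{eq:second}, which contains the second moment of the same quantity whose mean appears in \eqref{eq:first}.

\begin{example} \label{ex:geom}
Let $X$ have independent geometric coordinates of mean $\lambda_X$. Then $Z_\eta$ has independent geometric coordinates of mean $\nu=\eta\lambda_X+(1-\eta)\lambda$, so $N(\eta)=\nu$ is affine. We find $\xi_i=1/(\nu+u)$, $A_i=(\nu-\lambda)/(\nu+u)$ and $\RR=0$. The right-hand sides of \eqref{eq:first} and \eqref{eq:second} are $m(\nu-\lambda)\log(1+1/\nu)$ and $m(\nu-\lambda)^2/(\nu(\nu+1))$, in agreement with the derivatives of $mg(\nu)$.
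\end{example}

\section{Concavity of the entropy photon number} \label{sec:concave}

\begin{theorem} \label{thm:main}
Let $X$ be a random vector in $\ZZ_+^m$ with finite mean, and let $\lambda\geq0$.
\begin{enumerate}
\item If $\lambda=0$, then $N$ is concave on $[0,1]$.
\item For any $\lambda$, the function $N$ is concave on $[0,1]$ if either of the following holds:
\begin{enumerate}
\item $X$ has the law of an ordinary sum $Y+W$, where $W$ takes values in $\ZZ_+^m$ and is independent of $Y$;
\item $p_X$ is non-increasing in each coordinate.
\end{enumerate}
\item For any $\lambda$ and any such $X$, the entropy power $e^h$ is continuous and concave on $[0,1]$. Moreover $N$ is concave on $[0,\eta^*]$, where $\eta^*$ is the largest maximizer of $h$ on $[0,1]$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof} See Section \ref{sec:proofmain}. \end{IEEEproof}

\begin{remark}
The function $g^{-1}$ in part 1) is the best possible. Suppose that $f$ is non-decreasing and that $f\circ h$ is concave under thinning for every geometric $X$. Example \ref{ex:geom} shows that $f\circ g$ is concave, so concavity of $f\circ h=(f\circ g)\circ N$ for general $X$ already follows from part 1). In the case $m=1$, $\ep X=\lambda$ emphasized in \cite{jg}, part 3) shows that $\exp(-D(Z_\eta\|Y))$ is concave.
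\end{remark}

For $\lambda>0$, some restriction on $X$ or on $\eta$ is necessary for concavity of $N$.

\begin{example} \label{ex:counter}
Let $\lambda>0$, $m=1$ and $X\equiv1$. Then $N$ is not concave on $[0,1]$.
\end{example}
\begin{IEEEproof}
Put $\varepsilon=1-\eta$ and let $\varepsilon\downarrow0$. By \eqref{eq:kernel}, $p[n]=(1-\theta)(1-s)s^n+\theta n(1-s)^2s^{n-1}$. Hence $p[0]=(1+\lambda)\varepsilon+O(\varepsilon^2)$ and $p[2]=2\lambda\varepsilon+O(\varepsilon^2)$. The values $n\geq3$ contribute $O(\varepsilon^2)$ to the mass and $O(\varepsilon^2\log(1/\varepsilon))$ to the entropy. Let $\gamma=1+3\lambda$, and let $b>0$ be the entropy of a Bernoulli$(2\lambda/\gamma)$ variable. Then
$$ h(1-\varepsilon)=\gamma\varepsilon\bigl(1-\log(\gamma\varepsilon)\bigr)+b\gamma\varepsilon+o(\varepsilon)=g(\gamma\varepsilon)+b\gamma\varepsilon+o(\varepsilon). $$
Therefore $N(1-\varepsilon)/\varepsilon\to\gamma$, while $N(1-\varepsilon)>\gamma\varepsilon$ for small $\varepsilon$. Since $N(1)=0$, the graph of $N$ rises above its tangent at $\eta=1$.
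\end{IEEEproof}

To describe the differential inequality behind Theorem \ref{thm:main}, define
$$ c(\nu):=\nu(\nu+1)\log^2(1+1/\nu),\qquad c(0):=0,\qquad C:=c\circ g^{-1}. $$
Differentiating $h=g(N)$ twice gives, when $N>0$,
\begin{equation} \label{eq:Nsecond}
\log(1+1/N)\,N''=h''+\frac{(h')^2}{C(h)}.
\end{equation}
We have $C<1$, and $C(h)\to0$ as $h\to0$ (Lemma \ref{lem:C}). Cauchy--Schwarz applied to Theorem \ref{thm:identity} only gives $(h')^2\leq-h''$, so the main task is to gain the factor $C(h)$.

\begin{theorem} \label{thm:diff}
Let $\lambda\geq0$ and $\ep|X|^2<\infty$. Then $(h')^2\leq-h''$ almost everywhere in $(0,1)$. The stronger inequality
\begin{equation} \label{eq:diff}
(h')^2\leq-C(h)\,h''
\end{equation}
holds at almost every $\eta$ for which at least one of the following is true:
(i) $h'(\eta)\geq0$; (ii) $J_i[n]\geq0$ for all $i$ and $n$; (iii) $p_\eta$ is non-increasing in each coordinate.
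\end{theorem}
\begin{IEEEproof} See Section \ref{sec:proofdiff}. \end{IEEEproof}

Condition (ii) is automatic when $\lambda=0$. Equality holds in \eqref{eq:diff} in Example \ref{ex:geom}.

\section{Pure loss with a reference system} \label{sec:quantum}

Thinning is the restriction to number-diagonal states of the pure-loss channel $\mathcal E_\eta$, which mixes a bosonic mode with the vacuum on a beamsplitter of transmissivity $\eta$. For one mode, our argument needs neither diagonality nor absence of entanglement with other systems. We write $S$ for the von Neumann entropy.

\begin{theorem} \label{thm:quantum}
Let $\rho_{XR}$ be a state of one bosonic mode $X$ and a system $R$ with separable Hilbert space. Assume that $X$ has finite mean photon number and that $S(\rho_R)<\infty$. Put $\rho_\eta=(\mathcal E_\eta\otimes{\rm id})(\rho_{XR})$. Then $g^{-1}(S(\rho_\eta))$ is concave in $\eta\in[0,1]$. In particular,
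\begin{equation} \label{eq:side}
S(\rho_\eta)\geq g\Bigl(\eta\,g^{-1}\bigl(S(\rho_{XR})\bigr)+(1-\eta)\,g^{-1}\bigl(S(\rho_R)\bigr)\Bigr).
\end{equation}
For every prescribed pair of values $S(\rho_{XR}),S(\rho_R)\in[0,\infty)$, there is a state, with $R$ a single mode, that attains equality in \eqref{eq:side} for all $\eta$.
\end{theorem}
\begin{IEEEproof} See the Appendix. \end{IEEEproof}

For trivial $R$, inequality \eqref{eq:side} is the theorem of \cite{dtg1}. Since $g$ is increasing and concave, we also recover the concavity of entropy from \cite{lupu} for finite-energy states. Note that \eqref{eq:side} concerns joint entropies, whereas the conditional Entropy Power Inequality of \cite{dt} concerns conditional entropies.

\section{Conclusions} \label{sec:conc}

We have extended the de Bruijn identity of \cite{jg} to second order. It shows that the entropy photon number is concave under thinning for every input of finite mean, in any dimension. It also gives concavity under the conditions of Theorem \ref{thm:main} when $\lambda>0$, where the unrestricted statement is false.

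Two questions remain open. We do not know whether $g^{-1}(S/m)$ is concave when pure loss acts on $m\geq2$ entangled modes, because our passage from one coordinate to $m$ uses classical conditioning. We also have no full description, for $\lambda>0$, of the inputs for which $N$ is concave on all of $[0,1]$.

\section{Proof of second-order identity, Theorem \ref{thm:identity}} \label{sec:proofidentity}

Restrict $\eta$ to a compact subinterval of $(0,1)$, and let $\kappa$ denote constants depending only on this interval, $\lambda$ and $m$. By \eqref{eq:kernel}, the support of $p_\eta$ does not depend on $\eta$. It contains $n$ whenever it contains $n+e_i$, and it is all of $\ZZ_+^m$ if $\lambda>0$. Also, $\ep|Z_\eta|^2$ is bounded. Define
\begin{equation} \label{eq:Idef}
I_i:=\sum_n(n_i+1)M_i[n]\xi_i[n]^2,\qquad P_i:=1-(\lambda+u)I_i .
\end{equation}
For fixed $u$ we have $|\xi_i|\leq\max(1/u,1/\ub)$. So $I_i$ is finite, and summation by parts in \eqref{eq:Adef} gives $P_i=\ep A_i[Z_\eta]$.

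We begin with the first-order calculation of \cite{jg}, including a justification of the exchange of limits.

\begin{lemma} \label{lem:first}
Each $P_i$ is integrable in $u$, and $H(Z_\eta)$ is an indefinite integral of $\eta^{-1}\sum_i\int_0^1P_i\,du$.
\end{lemma}
\begin{IEEEproof}
Taking logarithmic derivatives of the terms in \eqref{eq:kernel} gives $|\partial_\eta K_\eta(n|x)|\leq\kappa(1+x+n)K_\eta(n|x)$. Solving the one-dimensional equation \eqref{eq:heat} for its term in $K_\eta(n+1|x)$, we obtain
$$ (n+1)K_\eta(n+1|x)\leq\kappa(1+x+n)K_\eta(n|x). $$
Also $K_\eta(n+1|x)\geq sK_\eta(n|x)$ by \eqref{eq:kernel}, so that $\lambda K_\eta(n|x)\leq\kappa K_\eta(n+1|x)$. Couple $X$ and $Z_\eta$ through the kernel, and put $q[n]=\ep\bigl((1+|X|+|Z_\eta|)\mathbf 1\{Z_\eta=n\}\bigr)$. The preceding bounds give
$$ |J_i[n]|\leq\kappa\min\bigl(q[n],q[n+e_i]\bigr). $$
Since $x\log^2x$ increases on $(0,e^{-2}]$, we have $p[n]\log^2p[n]\leq(|n|+2)^2(p[n]+e^{-|n|-2})$. By Cauchy--Schwarz, $\sum_nq[n](1+|\log p[n]|)$ is therefore bounded uniformly in $\eta$, the sum being over the support.

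We may thus integrate $\partial_\eta(-p[n]\log p[n])$ term by term, and sum by parts using \eqref{eq:heat}. This shows that $H(Z_\eta)$ is an indefinite integral of the absolutely convergent sum
$$ \frac1\eta\sum_i\sum_nJ_i[n]\log\frac{p[n]}{p[n+e_i]}, $$
where terms with $J_i[n]=0$ are zero. Now
\begin{equation} \label{eq:JM}
J_i[n]=(n_i+1)M_i[n]\bigl(1-(\lambda+u)\xi_i[n]\bigr).
\end{equation}
By \eqref{eq:logmean}, the $(i,n)$ term of the double sum equals
$$ \int_0^1J_i[n]\xi_i[n]\,du=(n_i+1)(p[n]-p[n+e_i])-\int_0^1(\lambda+u)(n_i+1)M_i[n]\xi_i[n]^2\,du. $$
The first part sums over $n$ to $1$, and Tonelli's theorem applies to the second.
\end{IEEEproof}

\begin{lemma} \label{lem:fixedu}
For fixed $u\in(0,1)$, each $P_i$ is locally absolutely continuous in $\eta$, and almost everywhere
\begin{equation} \label{eq:fixedu}
-\eta^2\frac{\partial}{\partial\eta}\Bigl(\frac1\eta\sum_iP_i\Bigr)=\sum_i\ep\bigl(A_i[Z_\eta]^2\bigr)+(\lambda+u)\RR .
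\end{equation}
\end{lemma}
\begin{IEEEproof}
Let a dot denote $-\eta\,\partial/\partial\eta$. Since $\xi_i$ is bounded, every series below is dominated by a multiple of $\ep(1+|Z_\eta|)^2$. This justifies termwise integration in $\eta$ and all rearrangements.

First take $m=1$ and omit the subscript $i$. Put
$$ B[n]=(n+1)\xi[n]-n\xi[n-1],\qquad U[n]=(n+1)\xi[n]^2,\qquad V[n]=n\xi[n-1]^2, $$
and $\Phi=2B-uU-\ub V$. With expectations taken under $p$, we have $\ep B=\ep(uU+\ub V)=I$. Differentiating \eqref{eq:Idef} and using \eqref{eq:heat},
$$ \dot I=\sum_n(n+1)\bigl(2\xi[n](\dot p[n]-\dot p[n+1])-\xi[n]^2\dot M[n]\bigr)=\sum_n\dot p[n]\Phi[n]=\ep(\LL\Phi), $$
where $\LL f[n]=\lambda(n+1)(f[n+1]-f[n])+(1+\lambda)n(f[n-1]-f[n])$.

Write $\delta[n]=\xi[n+1]-\xi[n]$ and $\zeta[n]=\lambda(n+2)\delta[n]-(1+\lambda)n\delta[n-1]$. For any sequence $\xi$,
\begin{align*}
\LL B[n]&=(n+1)\zeta[n]-n\zeta[n-1],\\
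\LL U[n]&=2(n+1)\xi[n]\zeta[n]-U[n]+(1+\lambda)B[n]^2+\lambda(n+1)(n+2)\delta[n]^2,\\
\LL V[n]&=2n\xi[n-1]\zeta[n-1]-V[n]+\lambda B[n]^2+(1+\lambda)n(n-1)\delta[n-2]^2.
\end{align*}
To check these, write $-1=\lambda-(1+\lambda)$ in front of $U[n]$ and $V[n]$, and expand the coefficients of $\lambda$ and of $1+\lambda$ separately. The terms containing $\zeta$ contribute
\begin{equation} \label{eq:cancel}
2\sum_n(n+1)\zeta[n]\bigl(p[n]-p[n+1]-M[n]\xi[n]\bigr)=0
\end{equation}
to $\ep(\LL\Phi)$. Since $u(1+\lambda)+\ub\lambda=\lambda+u$, the other terms give $\dot I=I-(\lambda+u)\ep B^2-\RR$. Hence
$$ P+\dot P=1-2(\lambda+u)\ep B+(\lambda+u)^2\ep B^2+(\lambda+u)\RR=\ep A^2+(\lambda+u)\RR, $$
which is \eqref{eq:fixedu}.

For general $m$, form $\Phi$ from $\xi_i$ in direction $i$. Then $\dot I_i=\sum_k\ep(\LL_k\Phi)$, where $\LL_k$ is $\LL$ acting on coordinate $k$. The term $k=i$ was computed above. For $k\neq i$, the operator $\LL_k$ commutes with shifts in direction $i$ and with multiplication by $n_i$. Further, $\LL_k(\xi_i^2)=2\xi_i\LL_k\xi_i+\Gamma$, where
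$$ \Gamma[n]=\lambda(n_k+1)(\xi_i[n+e_k]-\xi_i[n])^2+(1+\lambda)n_k(\xi_i[n-e_k]-\xi_i[n])^2. $$
The terms containing $\LL_k\xi_i$ cancel as in \eqref{eq:cancel}, leaving
$$ \ep(\LL_k\Phi)=-\sum_n(n_i+1)M_i[n]\Gamma[n]=-\sum_n\omega_{ik}[n](\xi_i[n+e_k]-\xi_i[n])^2. $$
Summing over $k$ and $i$ gives \eqref{eq:fixedu}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:identity}]
Divide \eqref{eq:fixedu} by $\eta^2$, integrate over $[\eta_1,\eta_2]$, and then integrate over $u$. The left side is finite by Lemma \ref{lem:first}. The right side has a non-negative integrand, so the order of integration may be reversed. Thus $\eta^{-1}\sum_i\int_0^1P_i\,du$ is locally absolutely continuous, with the derivative asserted in \eqref{eq:second}. Being continuous, it equals $\partial_\eta H(Z_\eta)$ everywhere, by Lemma \ref{lem:first}.
\end{IEEEproof}

\section{Proof of differential inequality, Theorem \ref{thm:diff}} \label{sec:proofdiff}

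The gain over Cauchy--Schwarz comes from the variable $u$. When $A$ is summed over a maximal interval of a level set of $p$, the result is a rational function of $u$ whose mean is smaller than its $L^2$ norm by a definite factor. We then average these factors over the levels and bound the average in terms of entropy. Throughout, $\|\cdot\|$ is the norm of $L^2([0,1],du)$.

\begin{lemma} \label{lem:C}
The function $C$ is continuous, increasing and concave on $[0,\infty)$, with $C(0)=0$ and $C<1$.
\end{lemma}
\begin{IEEEproof}
With $\beta=\log(1+1/\nu)$ we have $c=(\beta/2)^2/\sinh^2(\beta/2)$, which is less than $1$ and tends to $0$ as $\nu\to0$. Moreover $dc/d\beta=c\,(2/\beta-\coth(\beta/2))$ and $dg(\nu)/d\beta=-c/\beta$. So $C'(g(\nu))=\beta\coth(\beta/2)-2$. This is positive and increasing in $\beta$, and therefore decreasing in $\nu$.
\end{IEEEproof}

\begin{lemma} \label{lem:angle}
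Let $\nu>0$, and let $F\in L^2[0,1]$ be such that $(\nu+u)F(u)$ is non-increasing. Then $\int_0^1F\,du\leq\sqrt{c(\nu)}\,\|F\|$.
\end{lemma}
\begin{IEEEproof}
Put $\phi(u)=\nu(\nu+1)\log(1+1/\nu)/(\nu+u)$, so that $\|\phi\|^2=c(\nu)$. The function $(1-\phi(u))/(\nu+u)$ has integral zero. It changes sign once, from negative to positive, at some $u_0\in(0,1)$. Hence
$$ \int_0^1F(1-\phi)\,du=\int_0^1\bigl((\nu+u)F(u)-(\nu+u_0)F(u_0)\bigr)\frac{1-\phi(u)}{\nu+u}\,du\leq0, $$
and so $\int F\leq\int F\phi\leq\|\phi\|\,\|F\|$.
\end{IEEEproof}

For a mass function $p$ on a countable set and $0<t<\max p$, let $L_t=\{n:p[n]>t\}$. Let $x$ be the smallest value of $p$ on $L_t$, and $y$ its largest value off $L_t$ (or $0$ if there is none). We define $\nu(t):=y/(x-y)$. Then
\begin{equation} \label{eq:gap}
\frac{p[l]}{p[k]-p[l]}\leq\nu(t)\qquad\mbox{for all }k\in L_t,\ l\notin L_t.
\end{equation}

\begin{lemma} \label{lem:level}
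Let $p$ have finite entropy $H(p)$. Let $A[n]\in L^2[0,1]$ be real functions, indexed by the support of $p$, with $Q:=\sum_np[n]\,\|A[n]\|^2<\infty$. Suppose that for all $0<t<\max p$,
\begin{equation} \label{eq:levelhyp}
\sum_{n\in L_t}\int_0^1A[n]\,du\leq\sqrt{c(\nu(t))}\sum_{n\in L_t}\|A[n]\|.
\end{equation}
Then $\sum_np[n]\int_0^1A[n]\,du\leq\sqrt{C(H(p))\,Q}$.
\end{lemma}
\begin{IEEEproof}
Integrate \eqref{eq:levelhyp} over $t$, noting that $\int\mathbf 1\{n\in L_t\}\,dt=p[n]$. Fubini's theorem applies because $Q<\infty$. Cauchy--Schwarz in the pair $(t,n)$ gives
$$ \sum_np[n]\int_0^1A[n]\,du\leq\Bigl(\int_0^{\max p}|L_t|\,c(\nu(t))\,dt\Bigr)^{1/2}Q^{1/2}. $$
It remains to bound the integral on the right by $C(H(p))$.

List the positive masses as $x_0\geq x_1\geq\cdots$, followed by zeros if there are finitely many. Put $d_r=x_r-x_{r+1}$ and $w_r=(r+1)d_r$, so that $\sum_rw_r=1$. The integral is $\sum_rw_r\,c(x_{r+1}/d_r)$, where terms with $d_r=0$ are omitted.

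The function $\pi[k,l]=d_{k+l}$ is a mass function on $\ZZ_+^2$, and both of its marginals equal $(x_r)$. Subadditivity of entropy gives
$$ -\sum_r(r+1)d_r\log d_r=H(\pi)\leq2H(p). $$
Next, $d_r\,g(x_{r+1}/d_r)=x_r\log x_r-x_{r+1}\log x_{r+1}-d_r\log d_r$. Multiply this by $r+1$ and sum by parts. The boundary term $rx_r\log x_r$ tends to zero, because $-x_r\log x_r$ is summable and eventually non-increasing. We obtain
$$ \sum_rw_r\,g(x_{r+1}/d_r)=H(\pi)-H(p)\leq H(p). $$
Since $c=C\circ g$, Lemma \ref{lem:C} and Jensen's inequality give $\sum_rw_r\,c(x_{r+1}/d_r)\leq C(H(p))$.
\end{IEEEproof}

\begin{lemma} \label{lem:onedim}
Let $p$ be a mass function on $\ZZ_+$ of finite entropy. Assume that its support is $\ZZ_+$, or that $\lambda=0$ and its support is an initial segment. Define $J$ and $A$ from $p$ by \eqref{eq:heat} and Definition \ref{def:score}. Assume $Q=\sum_np[n]\|A[n]\|^2<\infty$, and put $P=\sum_np[n]\int_0^1A[n]\,du$. Then $P\leq\sqrt{C(H(p))Q}$. If $J\geq0$ or $p$ is non-increasing, then also $-P\leq\sqrt{C(H(p))Q}$.
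\end{lemma}
\begin{IEEEproof}
Put $\tau[n]=1-(\lambda+u)\xi[n]$, so that $A[n]=(n+1)\tau[n]-n\tau[n-1]$. The finite set $L_t$ is a disjoint union of maximal intervals. For one such interval $\{k,\ldots,l\}$, the sum of $A$ telescopes:
\begin{equation} \label{eq:F}
F(u):=\sum_{n=k}^lA[n]=(l+1)\tau[l]-k\tau[k-1]=\frac{\alpha}{\nu+u}-\frac{\alpha'}{\nu'+1-u}.
\end{equation}
Here
$$ \nu=\frac{p[l+1]}{p[l]-p[l+1]},\quad\alpha=(l+1)(\nu-\lambda),\qquad
\nu'=\frac{p[k-1]}{p[k]-p[k-1]},\quad\alpha'=k(\nu'+1+\lambda), $$
and the last term of \eqref{eq:F} is absent if $k=0$. If $k\geq1$ then $\nu'>0$ and $\alpha'>0$. By \eqref{eq:gap}, both $\nu$ and $\nu'$ are at most $\nu(t)$.

Whatever the sign of $\alpha$, the function $(\nu+u)F(u)$ is non-increasing. So for $\nu>0$, Lemma \ref{lem:angle} gives $\int F\leq\sqrt{c(\nu)}\|F\|$. If $\nu=0$, then $\lambda=0$, $\alpha=0$ and $F\leq0$, so the same bound holds. Now $c(\nu)\leq c(\nu(t))$ and $\|F\|\leq\sum_{n=k}^l\|A[n]\|$. Summing over the intervals proves \eqref{eq:levelhyp}, and Lemma \ref{lem:level} gives the bound on $P$.

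For the bound on $-P$ we verify \eqref{eq:levelhyp} for $-A$ in the same way. If $k=0$, then $F=\alpha/(\nu+u)$ and $|\int F|=\sqrt{c(\nu)}\|F\|$. This is the only case that arises when $p$ is non-increasing. If $k\geq1$ and $J\geq0$, then $\alpha=J[l]/(p[l]-p[l+1])\geq0$. Lemma \ref{lem:angle}, with parameter $\nu'$, then applies to
$$ -F(1-u)=\frac{\alpha'}{\nu'+u}-\frac{\alpha}{\nu+1-u} $$
and gives $-\int F\leq\sqrt{c(\nu')}\|F\|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:diff}]
Fix $\eta$ at which \eqref{eq:second} holds with both sides finite, and write $Z=Z_\eta$. Cauchy--Schwarz applied to \eqref{eq:first} and \eqref{eq:second} gives $(mh')^2\leq m(-mh'')$, which is the first claim.

Let $p^{(i)}$ be the random conditional mass function of the $i$th coordinate of $Z$, given all the others. The score $\xi_i$ is unchanged when $p$ is multiplied by a positive constant along a line in direction $i$. So on each line of positive probability, $A_i$ is the function $A$ formed from $p^{(i)}$, and Lemma \ref{lem:onedim} applies. Write $P^{(i)}$ and $Q^{(i)}$ for the quantities in that lemma. Theorem \ref{thm:identity} gives
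$$ \eta mh'=\sum_i\ep P^{(i)},\qquad\sum_i\ep Q^{(i)}\leq-\eta^2mh''. $$
By the chain rule, and because conditioning reduces entropy, $\sum_i\ep H(p^{(i)})\leq H(Z)=mh$. Lemma \ref{lem:C} then gives $\sum_i\ep\,C(H(p^{(i)}))\leq mC(h)$. Therefore
$$ \eta mh'\leq\sum_i\ep\sqrt{C(H(p^{(i)}))\,Q^{(i)}}\leq\sqrt{mC(h)}\,\sqrt{-\eta^2mh''}, $$
which proves \eqref{eq:diff} under (i). Conditions (ii) and (iii) are inherited by each $p^{(i)}$. Under either of them, the same bound holds for $-\eta mh'$, and \eqref{eq:diff} again follows.
\end{IEEEproof}

\section{Proof of concavity, Theorem \ref{thm:main}} \label{sec:proofmain}

We first show that the hypotheses of part 2) are preserved.

\begin{lemma} \label{lem:preserve}
Under hypothesis 2a), condition (ii) of Theorem \ref{thm:diff} holds for all $\eta\in(0,1)$. Under hypothesis 2b), condition (iii) holds for all $\eta\in(0,1)$.
\end{lemma}
\begin{IEEEproof}
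Summing \eqref{eq:kernel} gives $\sum_nK_\eta(n|x)z^n=w(z)\psi(z)^x$, where
$$ w(z)=\frac1{1+\mu(1-z)},\qquad\psi(z)=1-\theta+\theta zw(z)=1-\eta(1-z)w(z). $$
The power series $\psi$ has non-negative coefficients. Take $m=1$, and let $G_X$ and $G_Z=w\cdot(G_X\circ\psi)$ be the probability generating functions of $X$ and $Z_\eta$. Then
\begin{align}
(1+\lambda(1-z))\,G_Z(z)&=(1+\lambda(1-\psi(z)))\,G_X(\psi(z)), \label{eq:pres1}\\
\eta(1-z)\,G_Z(z)&=(1-\psi(z))\,G_X(\psi(z)). \label{eq:pres2}
\end{align}
A mass function with generating function $G$ has $J\geq0$ exactly when $(1+\lambda(1-z))G(z)$ has non-negative coefficients. By \eqref{eq:pres1} the kernel preserves this property. It is non-increasing exactly when all non-constant coefficients of $(1-z)G(z)$ are non-positive. By \eqref{eq:pres2} the kernel preserves this property too.

For general $m$, consider lines in direction $i$. Under 2a), $p_X$ has the first property on every such line, because a coordinate of $Y$ has generating function $1/(1+\lambda(1-z))$. Under 2b), it has the second. The kernel in direction $i$ preserves either property on each line. The kernels in the other directions form non-negative combinations of parallel lines, and so preserve it as well.
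\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
We use a standard continuity property: if mass functions on $\ZZ_+^m$ converge pointwise to a mass function of finite mean, and the means converge to that mean, then the entropies converge. Indeed, the entropy and the relative entropy with respect to a fixed non-degenerate product geometric law are both lower semicontinuous, and their sum is an affine function of the mean. In particular, $h$ is continuous on $[0,1]$.

Part 1) is the case $\lambda=0$ of part 2a), so we prove parts 2) and 3). Suppose first that $\ep|X|^2<\infty$. Except in the trivial case where $\lambda=0$ and $X\equiv0$, we have $h>0$ on $(0,1)$. By Theorem \ref{thm:identity}, $e^h$ and $N$ then have locally absolutely continuous derivatives there. Theorem \ref{thm:diff} gives $(e^h)''\leq0$ almost everywhere, so $e^h$, and hence $h$, is concave. Together with \eqref{eq:Nsecond}, the same theorem shows that $N$ is concave on any interval where $h$ is non-decreasing. This proves part 3). Part 2) follows from Theorem \ref{thm:diff}, \eqref{eq:Nsecond} and Lemma \ref{lem:preserve}.

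Now suppose only that $X$ has finite mean. For large $k$, let $X^{(k)}$ be $X$ conditioned to lie in $\{0,\ldots,k\}^m$; under hypothesis 2a), condition $W$ instead. These vectors have finite second moments and retain the relevant hypothesis. The continuity property gives $h_k\to h$ pointwise on $[0,1]$, for the corresponding entropies $h_k$. Hence part 2) and the concavity of $e^h$ pass to the limit.

Finally, let $\eta_0$ be the smallest maximizer of $h$, and take $0<\eta_1<\eta_0$ if there is such a point. For large $k$ we have $h_k(\eta_1)<h_k(\eta_0)$, so the concave function $h_k$ is increasing on $[0,\eta_1]$. Thus $g^{-1}\circ h_k$ is concave on $[0,\eta_1]$, and so is its limit $N$. By continuity, $N$ is concave on $[0,\eta_0]$. It is non-decreasing there and constant on $[\eta_0,\eta^*]$, so it is concave on $[0,\eta^*]$.
\end{IEEEproof}

\appendix

This Appendix proves Theorem \ref{thm:quantum}. The argument follows Sections \ref{sec:proofidentity} and \ref{sec:proofdiff} with $\lambda=0$. Commutators replace differences, and eigenvalues replace probabilities.

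\subsection{Notation and finite-dimensional states}

Let $a$ be the annihilation operator of the mode, so that $[a,a^\dagger]=1$, and put $\hat n=a^\dagger a$. The channel $\mathcal E_\eta$ has Kraus operators $\sqrt{(1-\eta)^j/j!}\;\eta^{\hat n/2}a^j$, for $j\geq0$. Write $\rho=\rho_\eta$ and $\langle O\rangle=\tr(\rho O)$. With a dot denoting $-\eta\,\partial/\partial\eta$ as before,
$$ \dot\rho=a\rho a^\dagger-\tfrac12(\hat n\rho+\rho\hat n),\qquad
\tr(\dot\rho\,O)=\langle\LL O\rangle,\quad\mbox{where }\LL O:=a^\dagger Oa-\tfrac12(\hat nO+O\hat n). $$
Direct expansion gives
\begin{equation} \label{eq:leibniz}
\LL(O_1O_2)=(\LL O_1)O_2+O_1\LL O_2+[a^\dagger,O_1][O_2,a],\qquad
\LL[O,a^\dagger]=[\LL O,a^\dagger]+\tfrac12[O,a^\dagger].
\end{equation}

Until the last subsection, assume that $R$ is finite-dimensional and that $\rho_{XR}$ has bounded photon number. Call an operator \emph{finite} if it has finitely many non-zero entries in the product of the number basis and a basis of $R$. Then $\rho$ is finite, and multiplication by $a$ or $a^\dagger$ preserves finiteness, so all traces below are finite sums.

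For $0<\eta<1$, the support of $\rho$ is $\eta^{\hat n/2}\sum_ja^j(\operatorname{supp}\rho_{XR})$. This subspace has constant dimension and is invariant under $a$. Since $\rho$ is real analytic in $\eta$, Rellich's theorem \cite[Chapter II, \S6]{kato} provides analytic eigenvalues $p_k$ and analytic orthonormal eigenvectors $v_k$. We complete these to a basis of the whole space, using fixed basis vectors of higher photon number, which have eigenvalue $0$. By constancy of the rank, each $p_k$ is either always positive or identically zero on $(0,1)$. Writing $O_{kl}=\langle v_k|O|v_l\rangle$, invariance of the support gives
\begin{equation} \label{eq:support}
a_{kl}=0\qquad\mbox{whenever }p_k=0<p_l.
\end{equation}

\subsection{The second-order identity}

Fix $u\in(0,1)$ and put $M_{kl}=up_k+\ub p_l$. Define the finite operator $\Xi$ by $\Xi_{kl}=a_{kl}(p_k-p_l)/M_{kl}$, with $\Xi_{kl}=0$ if $M_{kl}=0$. It satisfies $u\rho\,\Xi+\ub\,\Xi\rho=[\rho,a]$. Taking adjoints, we see that every finite operator $O$ obeys
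\begin{equation} \label{eq:stationary}
\bigl\langle[O,a^\dagger]-uO\,\Xi^\dagger-\ub\,\Xi^\dagger O\bigr\rangle=0.
\end{equation}
Put $B=[\Xi,a^\dagger]$, $E=[\Xi,a]$ and $A=1-uB$. Then
$$ I:=\sum_{M_{kl}>0}|a_{kl}|^2\frac{(p_k-p_l)^2}{M_{kl}}=\langle B\rangle=\langle\Phi\rangle,\qquad
\Phi:=B+B^\dagger-u\,\Xi\,\Xi^\dagger-\ub\,\Xi^\dagger\Xi. $$

For the first derivative, we have $\dot p_k=\sum_l(|a_{kl}|^2p_l-|a_{lk}|^2p_k)$. Hence, using \eqref{eq:support},
\begin{equation} \label{eq:qfirst}
\eta\frac{\partial}{\partial\eta}S(\rho)=\sum_{p_k,p_l>0}|a_{kl}|^2p_l\log\frac{p_k}{p_l}=\int_0^1(1-uI)\,du=\int_0^1\langle A\rangle\,du.
\end{equation}
The second equality follows from \eqref{eq:logmean}, the relation $p_l=M_{kl}-u(p_k-p_l)$, and $\sum_{k,l}|a_{kl}|^2(p_k-p_l)=\langle[a,a^\dagger]\rangle=1$.

When we differentiate $I=\langle\Phi\rangle$, the terms containing $\dot\Xi$ vanish by \eqref{eq:stationary} and its complex conjugate. So $\dot I=\langle\LL\Phi\rangle$. Expand this by \eqref{eq:leibniz}. The terms containing $\LL\Xi$ vanish for the same reason, leaving
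$$ \dot I=I-u\langle BB^\dagger\rangle-\ub\langle E^\dagger E\rangle. $$
It follows that
$$ -\eta^2\frac{\partial}{\partial\eta}\frac{1-uI}{\eta}=1-uI-u\dot I=\langle AA^\dagger\rangle+u\ub\langle E^\dagger E\rangle. $$
Integrating by Tonelli's theorem, as in the proof of Theorem \ref{thm:identity}, we obtain for almost every $\eta$
\begin{equation} \label{eq:qsecond}
-\eta^2\frac{\partial^2}{\partial\eta^2}S(\rho)=\int_0^1\bigl(\langle AA^\dagger\rangle+u\ub\langle E^\dagger E\rangle\bigr)du\geq\sum_{p_k>0}p_k\|A_{kk}\|^2.
\end{equation}

\subsection{Spectral level sets}

We have $A=[a-u\,\Xi,a^\dagger]$, and $(a-u\,\Xi)_{kl}=a_{kl}p_l/M_{kl}$ when $M_{kl}>0$. So for $p_k>0$ the diagonal entry is real, and is given by
$$ A_{kk}=\sum_l\Bigl(|a_{kl}|^2\frac{p_l}{M_{kl}}-|a_{lk}|^2\frac{p_k}{M_{lk}}\Bigr). $$
On summing over $k\in L_t=\{k:p_k>t\}$, the terms with $l\in L_t$ cancel. With $\nu_{kl}=p_l/(p_k-p_l)$, this leaves
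$$ F(u):=\sum_{k\in L_t}A_{kk}=\sum_{k\in L_t,\;l\notin L_t}\Bigl(\frac{|a_{kl}|^2\,\nu_{kl}}{\nu_{kl}+u}-\frac{|a_{lk}|^2\,(\nu_{kl}+1)}{\nu_{kl}+1-u}\Bigr). $$
Terms with $p_l=0$ vanish, by \eqref{eq:support}. In particular $F=0$ if $\nu(t)=0$. In all other terms $0<\nu_{kl}\leq\nu(t)$, by \eqref{eq:gap}. Thus $(\nu(t)+u)/(\nu_{kl}+u)$ is non-increasing in $u$, while $(\nu(t)+u)/(\nu_{kl}+1-u)$ is increasing. Lemma \ref{lem:angle}, with parameter $\nu(t)$, therefore applies both to $F(u)$ and to $-F(1-u)$, and gives
$$ \Bigl|\int_0^1F\,du\Bigr|\leq\sqrt{c(\nu(t))}\,\|F\|\leq\sqrt{c(\nu(t))}\sum_{k\in L_t}\|A_{kk}\|. $$
Apply Lemma \ref{lem:level} to the functions $\pm A_{kk}$. By \eqref{eq:qfirst} and \eqref{eq:qsecond}, the smooth function $S=S(\rho_\eta)$ satisfies $(S')^2\leq-C(S)S''$ on $(0,1)$. Since the rank is constant, $S$ is either identically zero or everywhere positive there. By \eqref{eq:Nsecond} and continuity, $g^{-1}(S)$ is concave on $[0,1]$.

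\subsection{General states and the case of equality}

Let $\rho_{XR}$ satisfy the hypotheses of Theorem \ref{thm:quantum}. Project onto photon numbers at most $j$ and onto the first $j$ eigenvectors of $\rho_R$, and normalize. As $j\to\infty$, the resulting states converge to $\rho_{XR}$ in trace norm, and their mean photon numbers converge. For fixed $\eta$, the same is true of the outputs.

The entropy of the output mode converges, by the argument at the start of the proof of Theorem \ref{thm:main}, with a thermal state in place of the geometric law. The unnormalized marginals on $R$ are at most $\rho_R$, so their ordered eigenvalues are dominated by those of $\rho_R$. The entropy of $R$ therefore converges, by dominated convergence. The joint entropy and the mutual information of the output are both lower semicontinuous, the latter being a relative entropy (see \cite{wehrl}). Their sum is the sum of the two marginal entropies, which converges to its finite value at $\rho_\eta$. Hence the joint entropy converges to $S(\rho_\eta)$, and concavity passes to the limit. Since $\rho_0=|0\rangle\langle0|\otimes\rho_R$ and $\rho_1=\rho_{XR}$, we obtain \eqref{eq:side}.

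For equality, write the prescribed entropies as $S(\rho_{XR})=g(\nu_1)$ and $S(\rho_R)=g(\nu_0)$. If $\nu_1\geq\nu_0$, mix a thermal state of mean $\nu_1$ with the vacuum to produce modes $X$ and $R$ of means $\nu_1-\nu_0$ and $\nu_0$. Then $\rho_\eta$ is the mixture of the coherent states
$|\sqrt{\eta(\nu_1-\nu_0)}\,z\rangle\otimes|\sqrt{\nu_0}\,z\rangle$
over a standard complex Gaussian $z$. A beamsplitter maps this to the product of the vacuum and a thermal state of mean $\eta\nu_1+(1-\eta)\nu_0$, so equality holds in \eqref{eq:side}.

If $\nu_1<\nu_0$, use the same construction to produce modes $X$ and $R'$ of means $\nu_0-\nu_1$ and $\nu_1$, and let a mode $R$ purify the original thermal state. Then $S(\rho_R)=g(\nu_0)$ and $S(\rho_{XR})=S(\rho_{R'})=g(\nu_1)$. After the loss, $S(\rho_\eta)$ equals the entropy of $R'$ together with the reflected mode, which has transmissivity $1-\eta$. By the first case, this is $g(\nu_1+(1-\eta)(\nu_0-\nu_1))=g(\eta\nu_1+(1-\eta)\nu_0)$. This completes the proof of Theorem \ref{thm:quantum}.

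\end{document}
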